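\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}

\title{Kolmogorov Extractors from Lists to Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Kolmogorov extractor with advice produces a list of strings, one of which has a high randomness rate. We ask what can be computed from such a list. For constants $t$, $D$ and $0<\alpha<1$, we find the supremum of the rates $\beta$ for which a total computable map turns any $t$ strings, one of rate at least $\alpha$, into $D$ strings of superlogarithmic length, one of rate at least $\beta$. For example, one more bit of advice doubles the odds $\alpha/(1-\alpha)$, giving one bit back halves the rate, and shortening the list by a single string brings the rate down to at most $1/2$. More generally, up to logarithmic terms, every conversion between lists of constant size that a total map achieves is achieved by cutting, padding, concatenating, and looking up a random table. The method also gives the optimal rate of mergers with a constant number of rows, a constant number $D$ of seeds, and error $\epsilon<1/2$, whenever $\epsilon D$ is not an integer.
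\end{abstract}

{\bf Keywords:} Kolmogorov extractors, advice, somewhere-random sources, mergers.

\section{Introduction}

A randomness extractor turns a defective source into a better one. The quality of a source can be measured for distributions, by min-entropy, or for individual strings, by Kolmogorov complexity. In the second case one speaks of a Kolmogorov extractor, and the quantity to be raised is the \emph{randomness rate} $C(x)/|x|$. We work with individual strings and then derive consequences for distributions.

No computable map raises the rate of all strings, but a little advice about the source changes this. Fortnow, Hitchcock, Pavan, Vinodchandran and Wang~\cite{FHPVW} showed that a constant number of advice bits suffices to go from any positive rate to any rate below $1$. Zimand~\cite{Zim12} showed that rate $1-o(1)$ can be reached with $\omega(1)$ bits and, using a theorem of Vereshchagin and Vyugin~\cite{VV}, that it cannot be reached with $O(1)$ bits. Bienvenu, Csima and Harrison-Trainor~\cite{BCH} then found the exact trade-off. With $D$ advice values, the rates reachable from rate $\alpha$ have supremum $D\alpha/(1+(D-1)\alpha)$.

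As noted in~\cite{Zim12}, an extractor with advice amounts to an algorithm that prints a short list containing a good string. The advice is still owed afterwards, because whoever uses the list must be told which entry is good. This suggests a question. \emph{Can part of the advice be given back, and at what price in rate?} More generally, we are handed $t$ strings of length $n$, of which an unknown one has rate at least $\alpha$. The others may depend on it in any way. We must print $D$ strings, one of which has rate at least $\beta$. How large can $\beta$ be? We call such a procedure a \emph{list extractor}. Throughout, $t$ and $D$ are constants, and the output lengths are computable from $n$ and lie between $\omega(\log n)$ and $O(n)$.

The case $t=1$ is the theorem of~\cite{BCH}. For $D=1$ and $\alpha=1$, in the model of distributions, Chattopadhyay, Gurumukhani and Ringach~\cite{CGR} proved that nothing beats the rate $1/t$ of concatenation. By concatenating the outputs, this gives $\beta\le D/t$ when $\alpha=1$ and the outputs have equal lengths. We are not aware of earlier work on the general question.

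One strategy is to concatenate the inputs into a string of rate $\alpha/t$ and apply the extractor of~\cite{BCH}. It gives the rate
\[
\phi(t,D,\alpha)=\frac{D\alpha}{t+(D-1)\alpha}.
\]
One can also divide the inputs and the outputs into parts and use this strategy in each part. The best division gives
\[
\Phi(t,D,\alpha)=\max_{\substack{t_1+\dots+t_p=t\\ D_1+\dots+D_p=D}}\ \min_{1\le s\le p}\ \phi(t_s,D_s,\alpha),
\]
where $p$ and all $t_s,D_s$ are positive integers. Our first result is that nothing does better.

\begin{fact}\label{f:rate}
(Informal statement; see Theorems~\ref{t:upper}(a) and~\ref{t:lower}(a).) For $0<\alpha<1$, the supremum of the rates achieved by total list extractors is $\Phi(t,D,\alpha)$, even if the outputs may have different lengths. The same holds for partial list extractors whose outputs have a common length.
\end{fact}

The formula has several simple instances (Lemma~\ref{l:values}).
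\begin{itemize}
\item One more bit of advice ($D=2t$) doubles the odds $\alpha/(1-\alpha)$. Giving one bit back ($D=t/2$) halves the rate.
\item Giving back a single advice value ($D=t-1$) leaves rate at most $1/2$, however large $t$ is and however close $\alpha$ is to $1$. The earlier bound $D/t$ gives only $1-1/t$ here.
\item For $\alpha\ge1/2$, a fraction of a bit is worth nothing: with $t\le D\le 2t-1$ the optimal rate is still $\alpha$. For smaller $\alpha$ it can pay to mix the inputs. For example, $\Phi(2,3,\alpha)=\max\{\alpha,\,3\alpha/(2+2\alpha)\}$.
\end{itemize}

Fact~\ref{f:rate} comes from a description of all possible conversions. Give input $i$ its own length $n_i$ and threshold $k_i$, and output $j$ its own length $m_j$ and threshold $\ell_j$. The task is to make the complexity of some output reach its threshold whenever the complexity of some input does.

\begin{fact}\label{f:complete}
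(Informal statement; see Theorems~\ref{t:noschedule} and~\ref{t:schedule}.) Up to logarithmic changes in the thresholds, a total computable map can perform this task if and only if the task can be performed by cutting strings, padding them, concatenating them, and splitting a string in two with a balanced table. Whether this is possible is decided by a packing problem on the numbers $n_i,k_i,m_j,\ell_j$.
\end{fact}

The extractor of~\cite{Zim12} works with every advice string that is random given the source. It is therefore natural to ask also for lists in which most entries are good. Under this requirement, dividing into parts no longer helps.

\begin{fact}\label{f:majority}
(Informal statement; see Theorems~\ref{t:upper}(b) and~\ref{t:lower}(b).) Let $0<\alpha<1$ and $D\ge 2q-1$. If fewer than $q$ of the $D$ outputs may fail, the supremum of the rates achieved by total list extractors with a common output length is $\phi(t,q,\alpha)$.
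\end{fact}

For distributions, a list with one uniform entry is a somewhere-random source, and a seeded map that condenses it to one string is a merger~\cite{TS}. Kopparty and Vishvajeet~\cite{KV} observe that the parameters achievable by such mergers are accounted for by ordinary condensers. We prove an exact form of this observation (Theorem~\ref{t:merger}). With $t$ rows, $D$ seeds and constant error $\epsilon<1/2$, the rate of a merger is at most
\[
1-\frac{t-1}{t+\lfloor\epsilon D\rfloor},
\]
and this is the supremum when $\epsilon D$ is not an integer.

\medskip
{\bf Discussion of technical aspects.}
The constructions use random tables, as in~\cite{Zim12,BCH}. The new part is the impossibility proof. For a single source it is enough to find many inputs whose outputs all lie in small simple sets, because one of these inputs must be complex. For a list this only gives a tuple of high \emph{joint} complexity. That complexity may be spread over the components, so that none of them meets the promise.

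We instead follow the complexities of all subtuples. We start from a random input and lower the outputs to their thresholds one at a time, smallest threshold first, changing the input in each round. Lowering an output $z$ to complexity $\ell$ replaces the complexity of every subtuple $u$ by
\[
\min\{C(u),\ \ell+C(u\mid z)\}.
\]
If some component stays complex, the extractor has failed. Otherwise we read the rounds backwards. The subtuples that lost complexity in the same round all contain the $\ell$ bits left in $z$. Hence their union lacks more complexity than they lack separately, by $\ell$ bits for each subtuple after the first. This is exactly the redundancy created by concatenating strings with threshold $\ell$. The record of an unsuccessful attack on an arbitrary extractor is therefore a recipe for an equally good extractor made of the elementary operations.

The displayed operation is known in polymatroid theory as a principal extension followed by a contraction. Mat\'u\v{s} and Csirmaz show that it preserves limits of entropy functions~\cite[Lemma~3]{MC}; see also~\cite{Mat}. We need a version for individual strings that stays inside the graph of a partial computable function. We obtain it from two known techniques: hashing in the style of Muchnik~\cite{Muc}, and the typization argument of~\cite{HRSV}.

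\section{Preliminaries}

\subsection{Notation and basic facts on Kolmogorov complexity}

We write $C(x\mid y)$ for plain conditional complexity and $[n]$ for $\{1,\dots,n\}$. Logarithms are in base $2$. For a tuple $y$ and a set $S$ of coordinates, $y_S$ is the corresponding subtuple, and $y_\emptyset$ is the empty string.

The number $N\ge2$ bounds the lengths of the inputs and outputs. We write $a\lesssim b$ for $a\le b+O(\log N)$, and $a\approx b$ when $a\lesssim b$ and $b\lesssim a$. The hidden constants depend only on $t$, $D$, the universal machine, and the program of the map under discussion. A set is \emph{simple} (given $w$) if a program of length $O(\log N)$ enumerates it (on input $w$). We use the following standard facts~\cite{SUV}, which hold uniformly in the condition $w$.
\begin{itemize}
\item Symmetry of information: $C(u,v\mid w)\approx C(u\mid w)+C(v\mid u,w)$ for strings $u,v$ of length polynomial in $N$.
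\item For every integer $a\ge 0$, fewer than $2^a$ strings $u$ have $C(u\mid w)<a$.
\item If a finite set $X$ is simple given $w$, then $C(u\mid w)\lesssim\log|X|$ for all $u\in X$.
\end{itemize}

\subsection{List extractors and schedules}

\begin{definition}
Let $m_1,\dots,m_D$ be computable functions of $n$, each of them $\omega(\log n)$ and $O(n)$. Let $E_j:(\zo^n)^t\to\zo^{m_j}$, $j\in[D]$, be partial computable ensembles. Output $j$ is \emph{good} at $x$ if $E_j(x)$ is defined and $C(E_j(x))\ge\beta m_j$; otherwise it \emph{fails}.

We call $E=(E_1,\dots,E_D)$ a \emph{$(t,D)$ list extractor from $\alpha$ to $\beta$} if, for all large $n$, some output is good at every $x$ with $\max_iC(x_i)\ge\alpha n$. It has \emph{fewer than $q$ failures} if fewer than $q$ outputs fail at every such $x$. It is \emph{total} if every $E_j$ is total.
\end{definition}

We also need a version for arbitrary lengths and thresholds. A \emph{specification} $\Pi$ consists of integers $0\le k_i\le n_i\le N$ for $i\in[t]$ and $0\le\ell_j\le m_j\le N$ for $j\in[D]$. A \emph{list map} for $\Pi$ is a tuple of possibly partial functions
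\[
E_j:\zo^{n_1}\times\dots\times\zo^{n_t}\to\zo^{m_j},\qquad j\in[D],
\]
computed by a fixed program that also receives $\Pi$.

The packing problem of Fact~\ref{f:complete} works with disjoint \emph{groups} of inputs. Each group has a \emph{threshold} $\kappa$ and a \emph{load} $\lambda$. One should think of it as a string of length $\kappa+\lambda$ that may hold $\kappa$ bits of randomness.

\begin{definition}\label{d:schedule}
A \emph{schedule} for $\Pi$ numbers the outputs so that $\ell_1\le\dots\le\ell_D$, breaking ties in any way. It starts with no groups and performs steps $j=D,D-1,\dots,1$. Step $j$ has two parts.
\begin{enumerate}
\item Each input $i$ with $k_i\ge\ell_j$ that has not yet entered now enters as an \emph{open} group $\{i\}$, with threshold $k_i$ and load $n_i-k_i$.
\item The schedule chooses $s\ge0$ open groups, with loads $\lambda_1,\dots,\lambda_s$. If $s\ge1$, they are replaced by their union, which gets threshold $\ell_j$ and load
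\begin{equation}\label{e:load}
\lambda=\sum_{r=1}^s(\lambda_r+\ell_j)-m_j .
\end{equation}
The union is \emph{closed} if $\lambda\le0$ and open otherwise. It \emph{uses} output $j$ and all outputs used by the chosen groups.
\end{enumerate}
The schedule is \emph{successful} if in the end every input belongs to a closed group.
\end{definition}

Open groups always have nonnegative loads. The function $\phi$ is conveniently handled through the identity
\begin{equation}\label{e:odds}
\frac1{\phi(t,D,\alpha)}-1=\frac{t/\alpha-1}{D}.
\end{equation}
In particular, $\phi$ is nondecreasing in $D$, and both $\phi$ and $\Phi$ are continuous and nondecreasing in $\alpha\in(0,1]$.

\begin{lemma}\label{l:values}
Let $0<\alpha\le1$.
\begin{itemize}
\item[(a)] If $D$ divides $t$, then $\Phi(t,D,\alpha)=\alpha D/t$. If $t$ divides $D$, then $\Phi(t,D,\alpha)=\phi(1,D/t,\alpha)$.
\item[(b)] If $v=\lfloor D/t\rfloor\ge1$ and $\alpha\ge1/(v+1)$, then $\Phi(t,D,\alpha)=\phi(1,v,\alpha)$.
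\item[(c)] $\Phi(t,D,1)=1/\lceil t/D\rceil$.
\end{itemize}
\end{lemma}
The calculation is in the Appendix.

\subsection{Lowering the complexity of one string in a tuple}

In this subsection $R$ is a simple set of tuples. The tuples have a constant number of coordinates, each of a fixed length at most $N$. The first lemma turns conditional complexities into unconditional ones without leaving $R$.

\begin{lemma}\label{l:remove}
For every $y\in R$ and every string $w$ there is $y'\in R$ such that $C(y'_S)\approx C(y_S\mid w)$ for all $S$.
\end{lemma}

\begin{proof}
Put $a_S=C(y_S\mid w)$ and $b_S=C(y\mid y_S,w)$. Let $X$ consist of all $v\in R$ that satisfy $C(v_S\mid w)\le a_S$ and $C(v\mid v_S,w)\le b_S$ for every $S$. The set $X$ contains $y$ and is simple given $w$. So $a=\lfloor\log|X|\rfloor$ satisfies $a\gtrsim C(y\mid w)$. Moreover:
\begin{itemize}
\item $X$ has at least $2^a$ elements;
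\item for each $S$, its projection on $S$ has fewer than $2^{a_S+1}$ elements;
\item each fiber of this projection has fewer than $2^{b_S+1}$ elements.
\end{itemize}
These three properties do not mention $w$. Enumerate $R$ until a subset with these properties appears, and let $X'$ be the first one found. It is determined by the program for $R$ and the numbers $a,a_S,b_S$, so it is simple.

Choose $y'\in X'$ with $C(y')\ge a$. Then $C(y'_S)\lesssim a_S$ and $C(y'\mid y'_S)\lesssim b_S$. By symmetry of information,
\[
C(y'_S)\gtrsim C(y')-C(y'\mid y'_S)\gtrsim C(y\mid w)-b_S\approx a_S.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:lower}
For every $y\in R$, every coordinate $p$ and every integer $\ell\ge0$ there is $y'\in R$ such that, for all $S$,
\begin{equation}\label{e:lower}
C(y'_S)\approx\min\{C(y_S),\ \ell+C(y_S\mid y_p)\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $z=y_p$. If $C(z)\le\ell$, take $y'=y$. Otherwise put $b=C(z)-\ell$. By symmetry of information and Lemma~\ref{l:remove}, it suffices to find $w$ such that every subtuple $u$ of $y$ satisfies
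\begin{equation}\label{e:hash}
C(u\mid w)\approx\min\{C(u),\ C(u,z)-b\}.
\end{equation}

Let $d=\lceil c\log N\rceil$ for a large constant $c$. Take a binary matrix $M$ with $|z|$ columns and $d+\max_SC(z\mid y_S)$ rows that is incompressible given $y$. By symmetry of information, $C(u\mid M)\approx C(u)$ for every subtuple $u$. Let $M_a$ consist of the first $a$ rows of $M$, and set $w=(M,M_bz)$, with arithmetic modulo $2$.

Fix a subtuple $u$ and let $a=C(z\mid u)$. Call a matrix bad if its first $a+d$ rows map some $z'\ne z$ with $|z'|=|z|$ and $C(z'\mid u)\le a$ to the same value as $z$. The fraction of bad matrices is less than $2^{a+1}2^{-a-d}=2^{1-d}$. They can be enumerated from $y$ and $O(\log N+\log c)$ further bits. For large $c$ every bad matrix is thus compressible given $y$, so $M$ is not bad. Hence $z$ can be recovered from $u$, $M$, $a$ and $M_{a+d}z$. Since $w$ contains $M_bz$, we get
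\begin{equation}\label{e:decode}
C(z\mid u,w)\lesssim\max\{0,\ C(z\mid u)-b\}.
\end{equation}

We have $C(u,z\mid w)\gtrsim C(u,z\mid M)-b\approx C(u,z)-b$. Subtracting~\eqref{e:decode} gives
\[
C(u\mid w)\gtrsim C(u,z)-\max\{b,\ C(z\mid u)\},
\]
which is the lower bound in~\eqref{e:hash}. For the upper bound, $C(u\mid w)\lesssim C(u)$ is clear. Also, \eqref{e:decode} for the empty subtuple gives $C(z\mid w)\lesssim C(z)-b$. Therefore $C(u\mid w)\lesssim C(z\mid w)+C(u\mid z)\lesssim C(u,z)-b$.
\end{proof}

\section{Upper bounds for the randomness rate of list extractors}

In this section we prove the impossibility parts of the three Facts. Fix a specification and a list map $E$. We regard the inputs and the outputs as $t+D$ distinct coordinates. For a set $G$ of coordinates whose outputs are all defined at $x$, define the \emph{deficiency}
\[
\delta_x(G)=\sum_{\text{inputs }i\in G}n_i\ -\ C\big((x_i)_{\text{inputs }i\in G},\ (E_j(x))_{\text{outputs }j\in G}\big).
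\]
The next lemma describes one round of the attack. Its part (c) has the same form as the rule~\eqref{e:load}.

\begin{lemma}\label{l:round}
There is $e=O(\log N)$ with the following property. Let $J$ be a set of outputs defined at $x$, and let $j\in J$. Then there are an input $x'$, at which all outputs in $J$ are defined, and a family of \emph{affected} sets of coordinates, such that the following hold for sets made of inputs and of outputs in $J$.
\begin{itemize}
\item[(a)] $C(E_j(x'))\le\ell_j+e$, and $C(E_{j'}(x'))\le C(E_{j'}(x))+e$ for all $j'\in J$.
\item[(b)] If $G$ is not affected, then $\delta_x(G)\ge\delta_{x'}(G)-e$.
\item[(c)] Let $G_1,\dots,G_s$, $s\ge1$, be disjoint nonempty affected sets. Let $G$ be their union, with or without output $j$ added. Then
\[
\delta_x(G)\ge\sum_{r=1}^s\big(\delta_{x'}(G_r)+\ell_j\big)-m_j-e.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $R$ be the set of tuples $(v,(E_{j'}(v))_{j'\in J})$, over all inputs $v$ at which these outputs are defined. This set is simple. Apply Lemma~\ref{l:lower} to the tuple $y$ of $x$, the coordinate of $z=E_j(x)$, and $\ell=\ell_j$. Let $x'$ be the input part of $y'$. Call $G$ affected if $\ell_j+C(y_G\mid z)<C(y_G)$.

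Parts (a) and (b) are immediate from~\eqref{e:lower}. For an affected set $G_r$, \eqref{e:lower} gives $C(y_{G_r}\mid z)\approx C(y'_{G_r})-\ell_j$. Hence
\[
C(y_G)\lesssim C(z)+\sum_rC(y_{G_r}\mid z)\lesssim m_j+\sum_r\big(C(y'_{G_r})-\ell_j\big).
\]
Subtracting both sides from the total length of the inputs in $G$ gives (c).
\end{proof}

The lemma remains true when $e$ is increased. We can now prove one direction of Fact~\ref{f:complete}.

\begin{theorem}\label{t:noschedule}
Let $\Pi$ be a specification with no successful schedule, and let $E$ be a list map for $\Pi$. Assume that $E$ is total, or that $\ell_1=\dots=\ell_D$. Then there are $x$ and $i$ such that $C(x_i)\gtrsim k_i$, while $C(E_j(x))\lesssim\ell_j$ for every $j$ for which $E_j(x)$ is defined.
\end{theorem}

\begin{proof}
Suppose first that $k_i<\min_j\ell_j$ for some $i$. Let $x_i$ be an incompressible $k_i$-bit string followed by zeros, and let the other components consist of zeros. Every defined output has complexity $\lesssim k_i$, and we are done. So assume that $k_i\ge\min_j\ell_j$ for all $i$.

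Let $x^0$ be an incompressible input. Take $e=O(\log N)$ as in Lemma~\ref{l:round}, and so large that $\delta_{x^0}(G)<e$ for every set $G$ of inputs.

We construct $x^1,\dots,x^D$ and number the outputs as we go. In round $j$, consider the outputs that have no number yet and are defined at $x^{j-1}$. Give the number $j$ to one with the least threshold, and obtain $x^j$ from $x^{j-1}$ by Lemma~\ref{l:round} with $J=[j]$. If there is no such output, number the remaining outputs arbitrarily. This round and all later ones are then idle: the input does not change and no set is affected.

Under either hypothesis of the theorem, the numbering satisfies $\ell_1\le\dots\le\ell_D$. By Lemma~\ref{l:round}(a),
\begin{equation}\label{e:killed}
C(E_{j'}(x^j))\le\ell_{j'}+De\quad\text{whenever $j'\le j$ and $E_{j'}(x^j)$ is defined.}
\end{equation}
Let $j(i)$ be the largest $j$ with $\ell_j\le k_i$. This is the step at which input $i$ enters a schedule with our numbering.

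\smallskip
\emph{Claim. Some input $i$ satisfies $C\big(x^{j(i)}_i\big)\ge k_i-(D+1)e$.}
\smallskip

Suppose not. Consider the schedule that chooses at step $j$ exactly those open groups that were affected in round $j$. We show by downward induction on $j$ that, just before this choice is made, every open group $G$ with load $\lambda(G)$ satisfies
\begin{equation}\label{e:inv}
\delta_{x^j}(G)\ge\lambda(G)+(j+1)e,
\end{equation}
and that \eqref{e:inv} holds with $j=0$ after the last step.

A group $\{i\}$ that enters at step $j$ has deficiency greater than $n_i-k_i+(D+1)e$ at $x^j$, so it satisfies~\eqref{e:inv}. Now assume~\eqref{e:inv} for $j\ge1$. An open group that is not chosen keeps its load, and Lemma~\ref{l:round}(b) gives~\eqref{e:inv} for $j-1$. If $G$ is the union of the chosen groups $G_1,\dots,G_s$, then Lemma~\ref{l:round}(c) and~\eqref{e:load} give
\[
\delta_{x^{j-1}}(G)\ge\sum_r\big(\lambda(G_r)+(j+1)e+\ell_j\big)-m_j-e\ge\lambda(G)+je.
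\]
This completes the induction. A group left open at the end would have $\delta_{x^0}(G)\ge e$, which is impossible. Since every input has entered, the schedule is successful. This contradiction proves the Claim.

\smallskip
Take $i$ from the Claim and let $j=j(i)$. If $j=D$, then $x^D$ is the required input by~\eqref{e:killed}. This is always the case when the output thresholds are equal.

Otherwise $E$ is total and $\ell_{j'}>k_i$ for all $j'>j$. Enumerate the inputs $x$ with $C(E_{j'}(x))\le\ell_{j'}+De$ for all $j'\le j$, keeping an input only if its $i$-th component has not appeared before. The kept components form a simple set that contains $x^j_i$. So at least $2^{k_i-O(\log N)}$ inputs are kept. Among the first $2^{k_i}$ kept inputs (or among all of them, if there are fewer), some $x$ has $C(x_i)\gtrsim k_i$. Its position in the enumeration shows that $C(x)\lesssim k_i$. Therefore $C(E_{j'}(x))\lesssim k_i<\ell_{j'}$ for $j'>j$ as well.
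\end{proof}

When only about half of the outputs must be spoiled, the attacker may select them. Selecting well gives a stronger conclusion.

\begin{theorem}\label{t:majority}
Let $q\ge1$ and $D\ge2q-1$. Let $\Pi$ be a specification with $m_j=m$ and $\ell_j=\ell$ for all $j$, and suppose that
\begin{equation}\label{e:short}
q(m-\ell)<\sum_{i=1}^t(n_i-k_i)+(t-1)\ell.
\end{equation}
Then for every total list map $E$ there are $x$ and $i$ such that $C(x_i)\gtrsim k_i$, while $C(E_j(x))\lesssim\ell$ for at least $q$ values of $j$.
\end{theorem}

\begin{proof}
Let $x^0$ be an incompressible input and put $w=(x^0_1,\dots,x^0_{t-1})$. Suppose that at least $q$ outputs satisfy $C(E_j(x^0)\mid w)\le\ell$. Since $C(x^0_t\mid w)\approx n_t$, Lemma~\ref{l:remove}, applied to the graph of $E$, gives the required $x$ with $i=t$.

Otherwise at least $D-q+1\ge q$ outputs satisfy $C(E_j(x^0)\mid w)>\ell$. Number $q$ of them $1,\dots,q$ and ignore the others. By symmetry of information, we can take $e=O(\log N)$ in Lemma~\ref{l:round} so large that
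\begin{itemize}
\item[(i)] $\delta_{x^0}(G)<e$ for every $G$;
\item[(ii)] $\delta_{x^0}(G)<e-\ell$ if $G$ contains an output but does not contain input $t$.
\end{itemize}
For $j=1,\dots,q$, obtain $x^j$ from $x^{j-1}$ by Lemma~\ref{l:round}, applied to output $j$ with $J=[q]$. All $q$ outputs have complexity at most $\ell+qe$ at $x^q$. We are done if $C(x^q_i)\ge k_i-(q+1)e$ for some $i$, so suppose that there is no such $i$.

Start with the $t$ groups $\{i\}$, with loads $n_i-k_i$. For $j=q,\dots,1$, unite the groups affected in round $j$, if there are any. Add output $j$ to this union as a coordinate, and compute its load by~\eqref{e:load}. This time no group is ever closed. The induction that proved~\eqref{e:inv} applies without change, because it did not use the signs of the loads and Lemma~\ref{l:round}(c) allows output $j$ to be added. So every final group satisfies $\lambda(G)\le\delta_{x^0}(G)-e$.

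By (i), all final loads are negative. In particular, every final group contains an output. By (ii), $\lambda(G)+\ell<0$ for every final group except the one containing input $t$, and for that one $\lambda(G)+\ell<\ell$. Thus the sum of $\lambda(G)+\ell$ over all groups ends below $\ell$. This sum starts at $\sum_i(n_i-k_i)+t\ell$, and by~\eqref{e:load} each of the $q$ steps lowers it by $m-\ell$ or by $0$. This contradicts~\eqref{e:short}.
\end{proof}

To pass from specifications to rates, we need to know what rate a schedule can achieve.

\begin{lemma}\label{l:partition}
Let $0<\alpha,\beta\le1$. Suppose that $k_i\le\alpha n_i$ for all $i$ and $\ell_j\ge\beta m_j>0$ for all $j$. If there is a successful schedule, then $\beta\le\Phi(t,D,\alpha)$.
\end{lemma}

\begin{proof}
Put $\rho=1/\beta-1$, so that $m_j/\ell_j-1\le\rho$. We show that every group formed by the schedule, with threshold $\kappa$ and load $\lambda$, containing $t'$ inputs and using $D'$ outputs, satisfies
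\[
1+\lambda/\kappa\ge t'/\alpha-D'\rho.
\]
For an entering group the left side is $n_i/k_i\ge1/\alpha$. The groups chosen at step $j$ have loads $\lambda_r\ge0$ and thresholds $\kappa_r\ge\ell_j$. So their union satisfies
\[
1+\frac{\lambda}{\ell_j}=\sum_r\Big(1+\frac{\lambda_r}{\ell_j}\Big)-\Big(\frac{m_j}{\ell_j}-1\Big)\ge\sum_r\Big(1+\frac{\lambda_r}{\kappa_r}\Big)-\rho,
\]
which is the induction step.

A closed group has $\lambda\le0$, so $D'\rho\ge t'/\alpha-1$. By~\eqref{e:odds}, this means $\beta\le\phi(t',D',\alpha)$. The closed groups partition the inputs and use disjoint nonempty sets of outputs. Assigning the unused outputs to one of these groups gives a division that witnesses $\beta\le\Phi(t,D,\alpha)$.
\end{proof}

\begin{theorem}\label{t:upper}
Let $0<\alpha<1$, and let $E$ be a $(t,D)$ list extractor from $\alpha$ to $\beta$.
\begin{itemize}
\item[(a)] If $E$ is total, or if its outputs have a common length, then $\beta\le\Phi(t,D,\alpha)$.
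\item[(b)] If $E$ is total, its outputs have a common length, and it has fewer than $q$ failures, where $D\ge2q-1$, then $\beta\le\phi(t,q,\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $\beta$ exceeds the stated bound. Both bounds are less than $1$ and continuous in $\alpha$. So there are rationals $\alpha'\in(\alpha,1)$ and $\beta'<\min\{\beta,1\}$ such that $\beta'$ exceeds the bound at $\alpha'$. Use the specification
\[
n_i=n,\qquad k_i=k=\lfloor\alpha'n\rfloor,\qquad \ell_j=\lceil\beta'm_j\rceil,
\]
with $N=O(n)$. For large $n$, an input component of complexity $\gtrsim k$ has rate at least $\alpha$. An output of complexity $\lesssim\ell_j$ has rate below $\beta$, because $m_j=\omega(\log n)$.

(a) By Lemma~\ref{l:partition} there is no successful schedule. Theorem~\ref{t:noschedule} gives an input that meets the promise and at which all outputs fail.

(b) If $\ell>k$, the input from the first paragraph of the proof of Theorem~\ref{t:noschedule} makes all outputs fail. If $\ell\le k$, then by~\eqref{e:odds},
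\[
q(m-\ell)\le q(1/\beta'-1)\ell<(t/\alpha'-1)\ell\le t(n-k)+(t-1)\ell.
\]
Theorem~\ref{t:majority} gives an input that meets the promise and at which $q$ outputs fail.
\end{proof}

The logarithmic loss in the input can be removed when $\alpha=1$. The result is a combinatorial statement about arbitrary functions.

\begin{theorem}\label{t:cover}
Let $f_1,\dots,f_D:(\zo^n)^t\to\zo^m$ be any functions, and let $N=\max\{n,m,2\}$. Let $q\ge1$ and $\gamma$ satisfy one of the following:
\begin{itemize}
\item[(a)] $q=D$ and $\gamma=1/\lceil t/D\rceil$;
\item[(b)] $D\ge2q-1$ and $\gamma=q/(t+q-1)$.
\end{itemize}
Then there are $i\in[t]$ and $A\subseteq\zo^m$, with $|A|\le N^{O(1)}2^{\gamma m}$, such that every $u\in\zo^n$ is the $i$-th component of some $x$ with $f_j(x)\in A$ for at least $q$ values of $j$. The exponent $O(1)$ depends only on $t$ and $D$.
\end{theorem}

\begin{proof}
Put $\ell=\lfloor\gamma m\rfloor+1$. If $\ell>m$, take $A=\zo^m$. Otherwise start with $A=\emptyset$. Say that $A$ \emph{covers} $u$ in position $i$ if an $x$ as in the statement exists. Let $U_i$ be the set of strings not covered in position $i$. We enlarge $A$ until some $U_i$ is empty.

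Suppose that all $U_i$ are nonempty. Let $k_i=n_i=\lfloor\log|U_i|\rfloor$, and identify $\zo^{n_i}$ with a subset of $U_i$. Let $\tau$ be the table of $f_1,\dots,f_D$ on the product of these subsets. Give every output the threshold $\ell$. In case (a) there is no successful schedule, by Lemma~\ref{l:partition} with $\alpha=1$ and $\beta=\ell/m>\gamma$, together with Lemma~\ref{l:values}(c). In case (b) we have $q(m-\ell)<(t-1)\ell$, which is~\eqref{e:short}.

The proofs of Theorems~\ref{t:noschedule} and~\ref{t:majority} remain valid when $\tau$ is added to every condition and given to every program. Their constants do not depend on $\tau$, since one fixed program computes the map from its table. We obtain a constant $c$, a position $i$ and an input $x$ such that $C(x_i\mid\tau)\gtrsim n_i$ and at least $q$ outputs at $x$ lie in
\[
A'=\{z\in\zo^m: C(z\mid\tau)\le\ell+c\log N\}.
\]
The strings that $A'$ covers in position $i$, with witnesses inside the product, form a set that is simple given $\tau$ and contains $x_i$. So this set has at least $|U_i|/N^{O(1)}$ elements.

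Add $A'$ to $A$. This adds at most $N^{O(1)}2^{\gamma m}$ strings, and removes at least a $1/N^{O(1)}$ fraction of one of the sets $U_i$. After $N^{O(1)}$ repetitions, one of these sets is empty.
\end{proof}

A distribution on $(\zo^n)^t$ is \emph{somewhere random} if one of its $t$ rows is uniform. Choosing $u$ uniformly in Theorem~\ref{t:cover}, and taking a witness $x$ for it, defines such a distribution. In case (a), all $D$ output rows then lie in $A$ with probability $1$. So for $m=\omega(\log n)$, no seedless map from $t$ rows to $D$ rows guarantees a row of constant min-entropy rate above $1/\lceil t/D\rceil$, with any constant error less than $1$. Concatenation attains this rate.

\section{List extractors that meet the bounds}

We turn to the positive results. They use a variant of the balanced tables of~\cite{Zim12} and the hypergraphs of~\cite{BCH}, in which the columns may have entries of different lengths.

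Consider a table $T$ with rows indexed by $\zo^L$ and with a constant number $h$ of columns. The entries $T(u,j)$ of column $j$ are $m_j$-bit strings. Let $0\le k\le m_j\le N$ for all $j$, and $L\le N$. (In applications we may multiply $N$ by a constant, which does not affect $\lesssim$.) Put $W=hN+h+6$.

\begin{definition}
A nonempty set $J$ of columns is \emph{wide} if $\sum_{j\in J}(m_j-k)\ge L-k$. The table is \emph{$k$-balanced} if the following holds for every wide $J$, every integer $0\le a\le k$, and all sets $A_j\subseteq\zo^{m_j}$ of size $2^a$: fewer than $W2^a$ rows $u$ satisfy $T(u,j)\in A_j$ for all $j\in J$.
\end{definition}

\begin{lemma}\label{l:table}
Let $T$ be a $k$-balanced table that is computed from its parameters. For every row $u$ and every wide $J$,
\[
\max_{j\in J}C(T(u,j))\gtrsim\min\{C(u),k\}.
\]
\end{lemma}

\begin{proof}
Let $a=1+\max_{j\in J}C(T(u,j))$. If $a>k$, there is nothing to prove. Otherwise consider the rows whose entries in all columns of $J$ have complexity less than $a$. They form a simple set that contains $u$. Since the table is balanced, this set has fewer than $W2^a$ elements. Hence $C(u)\lesssim a$.
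\end{proof}

\begin{lemma}\label{l:exists}
For all parameters as above a $k$-balanced table exists, and it can be found by exhaustive search.
\end{lemma}
The probabilistic argument is given in the Appendix.

We can now complete the proof of Fact~\ref{f:complete}.

\begin{theorem}\label{t:schedule}
There is a program that, for every specification $\Pi$ with a successful schedule, computes a total list map $E$ with the following property. If $a\ge0$ and $C(x_i)\ge k_i-a$ for some $i$, then $C(E_j(x))\gtrsim\ell_j-a$ for some $j$.
\end{theorem}

\begin{proof}
The program finds a successful schedule and follows it. For each open group with threshold $\kappa$ and load $\lambda$ it holds a string of length $\kappa+\lambda$. For an entering group $\{i\}$ this string is $x_i$. If no group is chosen at step $j$, output $j$ consists of zeros. Otherwise the program does the following.
\begin{enumerate}
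\item It \emph{cuts} the string of each chosen group to its first $\ell_j+\lambda_r$ bits.
\item It \emph{concatenates} the results into a string $u$. By~\eqref{e:load}, $|u|=m_j+\lambda$.
\item If $\lambda\le0$, it \emph{pads} $u$ with zeros to length $m_j$ and returns this as $E_j(x)$.
\item If $\lambda>0$, it \emph{splits} $u$. It takes an $\ell_j$-balanced table $T$ with $L=|u|$ and two columns, whose entries have lengths $m_j$ and $\ell_j+\lambda$. It returns $T(u,1)$ as $E_j(x)$ and holds $T(u,2)$ for the new group.
\end{enumerate}
All these strings have length at most $tN$. In operation 4 the two columns form a wide set, since $(m_j-\ell_j)+\lambda=|u|-\ell_j$.

Give all strings produced at step $j$ the threshold $\ell_j$. Call a string with threshold $\kappa$ \emph{rich} if its complexity is $\gtrsim\kappa-a$. The string $x_i$ is rich. Cutting removes $\kappa-\ell_j$ bits, so it preserves richness. Concatenating with other strings and padding also preserve it. When a rich string is split, one of the two results is rich by Lemma~\ref{l:table}. There are only constantly many operations, so the losses add up to $O(\log N)$. Since the group containing $i$ is eventually closed, some output is rich.
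\end{proof}

We next prove the positive parts of Facts~\ref{f:rate} and~\ref{f:majority}.

\begin{theorem}\label{t:lower}
Let $0<\alpha\le1$ and $\beta>0$.
\begin{itemize}
\item[(a)] If $\beta<\Phi(t,D,\alpha)$, there is a total $(t,D)$ list extractor from $\alpha$ to $\beta$ whose outputs have a common length.
\item[(b)] If $1\le q\le D$ and $\beta<\phi(t,q,\alpha)$, there is such an extractor with fewer than $q$ failures.
\end{itemize}
\end{theorem}

\begin{proof}
Choose rationals $\alpha'\in(0,\alpha)$ and $\beta'>\beta$ such that $\beta'$ is below the stated bound at $\alpha'$. Put $k=\lfloor\alpha'n\rfloor$ and $m=\lfloor k/\beta'\rfloor$. For large $n$, an $m$-bit string of complexity $\gtrsim k$ has rate at least $\beta$.

(b) By~\eqref{e:odds}, $q(m-k)\ge tn-k$ for large $n$. Take a $k$-balanced table with $L=tn$ and $D$ columns of $m$-bit entries. Let $E_j(x)=T(x_1x_2\cdots x_t,j)$. If some $x_i$ has rate at least $\alpha$, then $C(x_1x_2\cdots x_t)\ge k$. Any $q$ columns form a wide set, so by Lemma~\ref{l:table} any $q$ outputs include a good one.

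(a) Take a division that attains $\Phi(t,D,\alpha')$. In part $s$, use the construction from (b) with $t_s$ inputs, $D_s$ outputs and $q=D_s$. The same $k$ and $m$ work for all parts.
\end{proof}

Since $\alpha'$ can be taken as close to $\alpha$ as we like, these extractors keep nearly all of the promised complexity.

Finally, we state the result for mergers. A \emph{merger} with $t$ rows, $D$ seeds, error $\epsilon$ and rate $\beta$ is an ensemble $f_1,\dots,f_D:(\zo^n)^t\to\zo^m$, not necessarily computable, with $m=\omega(\log n)$ and $m=O(n)$, that has the following property for all large $n$. If $X$ is somewhere random and $Y$ is uniform on $[D]$ and independent of $X$, then $f_Y(X)$ is within statistical distance $\epsilon$ of a distribution with min-entropy at least $\beta m$.

\begin{theorem}\label{t:merger}
Fix $t$, $D$ and $0<\epsilon<1/2$. Put $q=\lfloor\epsilon D\rfloor+1$ and $\gamma=q/(t+q-1)$. No merger with $t$ rows, $D$ seeds and error $\epsilon$ has a constant rate $\beta>\gamma$. If $\epsilon D$ is not an integer, then such mergers exist for every $0<\beta<\gamma$.
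\end{theorem}

\begin{proof}
Since $q-1\le\epsilon D<D/2$, we have $D\ge2q-1$. Theorem~\ref{t:cover}(b) gives a set $A$ and a somewhere-random $X$ such that $f_Y(X)\in A$ with probability at least $q/D>\epsilon$. If $\beta>\gamma$, a distribution with min-entropy at least $\beta m$ gives $A$ probability $o(1)$. This proves the first assertion.

Now let $\beta<\gamma$, $k=n-\lceil\log^2n\rceil$ and $m=\lfloor k/\beta\rfloor$. Then $q(m-k)\ge tn-k$ for large $n$. Let $f_1,\dots,f_D$ be the columns of a $k$-balanced table with $L=tn$ and $m$-bit entries. Given a somewhere-random $X$, let $A$ be the set of values that $f_Y(X)$ takes with probability greater than $2^{-k}$. Then $|A|<2^k$, so at most $2^DW2^k$ rows of the table have $q$ or more entries in $A$.

Each value of $X$ has probability at most $2^{-n}$. Hence $f_Y(X)\in A$ with probability at most $(q-1)/D+o(1)$. When $\epsilon D$ is not an integer, this is less than $\epsilon$ for large $n$. Moving the excess probability from $A$ to other strings gives a distribution with min-entropy at least $k\ge\beta m$.
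\end{proof}

{\bf The hypotheses.} Two restrictions in Theorem~\ref{t:upper} cannot be dropped.

First, part (a) is false for partial extractors with unequal output lengths. The reason is the familiar device of printing a short program for the source (see~\cite{Zim10}). Let $t=1$ and $D=2$, and let $\sqrt\alpha$ be rational. Output $x$ itself, and also the first program found for $x$ of length at most $\sqrt\alpha\,n$, padded to length $\lceil\sqrt\alpha\,n\rceil$. If $C(x)\ge\alpha n$, one of the two outputs has rate at least $\sqrt\alpha-o(1)$, and $\sqrt\alpha>2\alpha/(1+\alpha)$.

Second, part (b) is false for $D=2q-2$. With $t=2$, print each input $q-1$ times. This gives rate $\alpha$ with fewer than $q$ failures, and $\alpha>\phi(2,q,\alpha)$ when $\alpha>(q-2)/(q-1)$.

We have not determined the optimal rate for partial extractors with unequal lengths, or for fewer than $q$ failures when $(D+1)/2<q<D$. As in~\cite{BCH}, the tables are found by exhaustive search, so we make no claim about efficiency.

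\begin{thebibliography}{FHP$^+$06}

\bibitem[BCH18]{BCH} L.~Bienvenu, B.~F. Csima, and M.~Harrison-Trainor. Optimal bounds for single-source Kolmogorov extractors. arXiv:1806.05936.

\bibitem[CGR24]{CGR} E.~Chattopadhyay, M.~Gurumukhani, and N.~Ringach. On the existence of seedless condensers: exploring the terrain. arXiv:2312.15087.

\bibitem[FHP$^+$06]{FHPVW} L.~Fortnow, J.~Hitchcock, A.~Pavan, N.~V. Vinodchandran, and F.~Wang. Extracting Kolmogorov complexity with applications to dimension zero-one laws. In \emph{Proceedings of ICALP}, 2006.

\bibitem[HRSV00]{HRSV} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. \emph{Journal of Computer and System Sciences}, 60, 2000.

\bibitem[KN23]{KV} S.~Kopparty and Vishvajeet N. Extracting mergers and projections of partitions. arXiv:2306.16915.

\bibitem[Mat07]{Mat} F.~Mat\'u\v{s}. Two constructions on limits of entropy functions. \emph{IEEE Transactions on Information Theory}, 53, 2007.

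\bibitem[MC13]{MC} F.~Mat\'u\v{s} and L.~Csirmaz. Entropy region and convolution. arXiv:1310.5957.

\bibitem[Muc02]{Muc} An.~A. Muchnik. Conditional complexity and codes. \emph{Theoretical Computer Science}, 271, 2002.

\bibitem[SUV17]{SUV} A.~Shen, V.~A. Uspensky, and N.~Vereshchagin. \emph{Kolmogorov Complexity and Algorithmic Randomness}. American Mathematical Society, 2017.

\bibitem[TS96]{TS} A.~Ta-Shma. On extracting randomness from weak random sources. In \emph{Proceedings of STOC}, 1996.

\bibitem[VV02]{VV} N.~Vereshchagin and M.~Vyugin. Independent minimum length programs to translate between given strings. \emph{Theoretical Computer Science}, 271, 2002.

\bibitem[Zim11]{Zim10} M.~Zimand. Possibilities and impossibilities in Kolmogorov complexity extraction. arXiv:1104.0872.

\bibitem[Zim12]{Zim12} M.~Zimand. Nonuniform Kolmogorov extractors. arXiv:1204.6696.

\end{thebibliography}

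\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:values}]
Fix a division $(t_s,D_s)_{s\le p}$ and put $\rho=\max_s(t_s/\alpha-1)/D_s$. By~\eqref{e:odds}, the rate of this division is $1/(1+\rho)$.

(a) Adding the inequalities $D_s\rho\ge t_s/\alpha-1$ gives
\[
D\rho\ge t/\alpha-p\ge t/\alpha-\min\{t,D\}.
\]
If one of $t,D$ divides the other, then the division into $\min\{t,D\}$ equal parts attains equality. Its rate is the stated one.

(b) Singleton parts with at least $v$ outputs each achieve $\phi(1,v,\alpha)$. Conversely, since $D<(v+1)t$, some part of any division has $D_s\le(v+1)t_s-1$. Therefore
\[
\rho\ge\frac{(t_s-1)/\alpha+(1/\alpha-1)}{(t_s-1)(v+1)+v}\ge\min\Big\{\frac{1/\alpha}{v+1},\ \frac{1/\alpha-1}{v}\Big\}.
\]
For $\alpha\ge1/(v+1)$ the minimum is the second term, which corresponds to the rate $\phi(1,v,\alpha)$.

(c) Some part has $t_s/D_s\ge t/D$. For this part,
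\[
\frac1{\phi(t_s,D_s,1)}=\frac{t_s+D_s-1}{D_s}\ge\lceil t_s/D_s\rceil\ge\lceil t/D\rceil.
\]
The bound is attained by $\min\{t,D\}$ parts, each with at most $\lceil t/D\rceil$ inputs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:exists}]
Choose all entries uniformly and independently. Fix $a$, a wide set $J$, and sets $A_j$ of size $2^a$. The number of rows $u$ with $T(u,j)\in A_j$ for all $j\in J$ is a sum of independent indicator variables. Its mean is
\[
\mu=2^{L-\sum_{j\in J}(m_j-a)}\le2^{k-|J|(k-a)}\le2^a.
\]
Put $K=W2^a\ge6\mu$. By a union bound over sets of $K$ rows, the sum reaches $K$ with probability at most $\mu^K/K!\le(3\mu/K)^K\le2^{-K}$.

For a given $a$, there are at most $2^h\cdot2^{hN2^a}$ choices of $J$ and of the sets $A_j$. So the probability that the table is not $k$-balanced is at most
\[
\sum_{a\ge0}2^{h+hN2^a-W2^a}\le\sum_{a\ge0}2^{-6\cdot2^a}<1.
\]
Being $k$-balanced is a decidable property of a finite table, so exhaustive search finds such a table.
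\end{proof}

\end{document}
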